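# Monte Carlo valuation of claims that depend monotonically on their own price

Claude

*Autonomous unpublished manuscript*

**Abstract**

The marginal value of an exercise right is the price of a claim whose payoff is a non-increasing function of its own price history. We study all bounded claims of this kind, over $T$ dates and on a countable state space. Their upper and lower martingale prices agree. Consequently every monotone, translation equivariant functional of a bounded adapted process has a zero variance dual with a single martingale. Our main result is that, given a conditional simulator, every such claim with payoff in $[0,1]$ can be priced to within $\varepsilon$ at a cost quasi-polynomial in $T$ and $1/\varepsilon$. The bound is independent of the state space. It needs no convexity, continuity, weak coupling or low dimensional summary of the price history. We apply it to stopping games with arbitrary blocking rules, swing options with persistent price impact, and order preserving forward-backward systems.

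## 1 Introduction

Simulation copes well with high dimensions when the payoff is a known function of the path. The difficulty starts when the payoff depends on prices which have still to be computed, as it does under early exercise. Dynamic programming must then track both the market and the effect of past decisions, while nested simulation has a cost exponential in the number of dates.

The dual method of [9], [16] bounds an American option by a pathwise maximum, which is constant for the optimal martingale. Game options were treated in [12]. Meinshausen and Hambly [15] expressed the marginal value of the $n$-th exercise right as an infimum over a martingale and $n-1$ stopping times. A dual for the total value with $n$ martingales is given in [17]. These results do not say how hard it is to find a good martingale.

For single exercise, Chen and Goldberg [6] obtained the dimension free cost $\exp(O(\varepsilon^{-2}))T^{O(1/\varepsilon)}$. Relative errors, under stronger oracles, are treated in [1]. The gradient methods of [5], [18] solve convex multistage problems to within $\varepsilon T$, at a cost exponential in a power of $1/\varepsilon$. When prices feed back into the dynamics there may be no optimization problem to solve. The Markovian iteration of [3] then needs quantitative conditions on the coefficients and a regression basis, while the dimension free method of [11] is for Lipschitz semilinear equations.

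Our starting point is that the marginal value of [15] is the price of a binary claim. It pays one amount if the exercise payoff has exceeded the claim's own price on at least $n$ dates, and a smaller amount otherwise. Raising the price history can only lower the payoff.

We show that this property alone makes a claim tractable. Every such claim with payoff in $[0,1]$ can be priced to within $\varepsilon$ using
$$\exp\big(C\log^{33}(2T)\,\log^2(2/\varepsilon)\big)$$
conditional simulations and payoff evaluations. The payoff may depend on all $T$ past prices in any non-increasing way. We know of no earlier dimension free bound for this class which is subexponential in $T$.

The idea is to add a small random offset to the prices on each dyadic block of dates. If the value hardly responds to the offset of a block, then the feedback there is weak, and the block can be crossed with few levels of nesting. If the value does respond, then the response absorbs part of the error made later.

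We give three applications in which the relevant memory of past prices need not be low dimensional. The result concerns complexity: the exponent and constants are large, we report no numerical experiments, and we do not claim a polynomial bound.

Section 2 sets up the problem. Section 3 states the duality, the algorithm and its cost, and Section 4 gives the applications. The proofs are in Sections 5 and 6.

## 2 Preliminaries

Let $X_0,\dots,X_T$ be a process with values in a countable set, with $X_0$ fixed. Countability holds for any model simulated on a computer, and no bound below depends on the set. No Markov property is assumed. We write $\mathcal F_t$ for the natural filtration and $\mathbb E_t$ for conditional expectation, and consider only histories of positive probability.

Vectors are ordered coordinatewise. For a scalar $a$, the vector $y+a$ has $a$ added to each coordinate.

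**Definition 2.1 (Monotone claim)** *A monotone claim is a bounded function $g(y)=g(X;y)$ which is non-increasing in the vector of quotes $y=(y_0,\dots,y_{T-1})\in\mathbb R^T$. For a bounded martingale $M$ write $g(M)=g(M_0,\dots,M_{T-1})$. We call $M$ an upper martingale if $M_T\ge g(M)$, a lower martingale if $M_T\le g(M)$, and a solution if both hold.*

A claim is *paid at a stopping time* $\sigma$ if it depends only on the history up to $\sigma$ and the quotes before $\sigma$.

**Definition 2.2 (Marginal value)** *Let $Z_0,\dots,Z_{T-1}$ be adapted with values in $[0,1]$. For $0\le n\le T$, let $V^n$ be the supremum of $\mathbb E\sum_{t\in A}Z_t$ over adapted random sets $A$ of exactly $n$ dates. The marginal value is $\Delta V^n=V^n-V^{n-1}$.*

**Definition 2.3 (Topical functional)** *A function $\Phi:\mathbb R^T\to\mathbb R$ is topical if it is non-decreasing and $\Phi(z+a)=\Phi(z)+a$ for scalars $a$. We normalise by $\Phi(0)=0$.*

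We charge unit cost for drawing a continuation of any given history of $X$, for evaluating $g$, for drawing a random integer, and for an arithmetic operation or table look-up.

## 3 The algorithm and error analysis

We first need to know that there is a price to compute. The next two theorems are elementary and are proved in Section 5.

**Theorem 3.1** *For every monotone claim,*
$$p(g):=\inf\{M_0: M\text{ upper}\}=\sup\{M_0:M\text{ lower}\}.$$
*There is a bounded martingale with $M_0=p(g)$ and*
$$g(M+a)\le M_T\le g(M-a)\qquad\text{for all }a>0.\tag{1}$$
*If $g$ is continuous in $y$, it has a unique solution.*

**Theorem 3.2** *Let $\Phi$ be topical and let $Z$ be adapted with values in $[0,1]$. There are a unique number $\Phi^\star(Z)$ and a martingale $M^\star$, null at zero, such that*
$$\Phi(Z-M^\star)=\Phi^\star(Z)\quad\text{almost surely}.$$
*Every martingale $M$ which is null at zero satisfies*
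$$\operatorname{ess\,inf}\Phi(Z-M)\le\Phi^\star(Z)\le\operatorname{ess\,sup}\Phi(Z-M).\tag{2}$$
*Moreover $\Phi^\star(Z)$ is the price of the monotone claim which pays $T+1$ if $\Phi(Z-y)>0$, and $-(T+1)$ otherwise.*

**Remark 3.3** For $\Phi=\max$ this is the sure optimality of [9], [16], and [12] is a counterpart for game options. The backward recursion behind Theorem 3.1 is a decoupling field in the sense of [13]. It appears for emission allowances in [10]. The use of martingales to decide a game is in the spirit of [14].

### 3.1 The algorithm

Let $g$ take values in $[0,1]$. We describe the algorithm as a recursion of conditional expectations, and call the number of nested levels its *depth*. Each computed conditional expectation may have an arbitrary error of size at most $\xi$. In Section 6.4 we choose $\xi$ and pass to sample means.

By adding idle dates we take $T\ge2$ to be a power of two, and put $J=1+\log_2T$. We also replace $g$ by
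$$g_\varepsilon(y)=\int_0^1g(y+\varepsilon u)\,du.\tag{3}$$
By monotonicity $g_\varepsilon$ is Lipschitz, and a Riemann sum evaluates it to within $\xi$. Its price is within $\varepsilon$ of $p(g)$ by Lemma 5.3.

A *block* is a dyadic interval of dates, so each date lies in $J$ blocks. For $c>0$ set
$$m=2\cdot10^7J^2,\qquad \delta=8Jc,\qquad \eta=\frac{c}{10^4J}.$$

**Definition 3.4 (Perturbed claim)** *Start with the offset vector $b=0\in\mathbb R^T$, and divide each date $t$ into the following steps.*

- *There is one noise step for each block $I$ beginning at $t$, longest first. It draws an independent $\zeta_I$, uniform on $\{0,\dots,m-1\}$, and adds $c\,\zeta_I\mathbf 1_I$ to $b$.*
- *A price step follows. It records $y_t=\lambda+b_t$, where $\lambda$ is the current quote, and then draws $X_{t+1}$.*

*The final payoff is $g_\varepsilon(y)$.*

This is a continuous monotone claim on fewer than $3T$ steps. It ignores the quotes made at noise steps.

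A *state* $s$ consists of the current step, the history of $X$, the recorded values and $b$. Let $W(s)$ be the price of the claim started from $s$. We write $s+v$ for the state with $b$ replaced by $b+v$, and $s_i(\lambda)$ for the random state reached after $i$ steps under quotes $\lambda_0,\dots,\lambda_{i-1}$.

The basic subroutine is a solver of low accuracy. Its input need not be monotone, which matters because we apply it to computed values.

**Proposition 3.5** *Let $\sigma\le3T$ be a stopping time with $\sigma>0$. Let $\Xi\ge0$ be bounded and $\mathcal F_\sigma$-measurable, with $\mathbb E_i\Xi\le1$ on $\{i<\sigma\}$. Let $\psi(x)$ be any payoff at $\sigma$ with $|\psi(x)|\le\Xi$ for quotes $x_i\in[-2,2]$.*

*For $0<\alpha<1/2$ and $\xi\le T^{-1}\exp(-C\alpha^{-3})$, a recursion of depth $O(\alpha^{-6})$ computes from $\psi$ a number $u$ with the following property. If $h$ is a continuous monotone claim paid at $\sigma$, and $|h|\le\Xi$ for such quotes, then*
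$$h\le\psi\ \Rightarrow\ u\ge p(h)-\alpha,\qquad h\ge\psi\ \Rightarrow\ u\le p(h)+\alpha,$$
*where $h$ and $\psi$ are compared on quotes in $[-2,2]$.*

Suppose now that we can compute $\widehat W$ with $|\widehat W-W|\le\delta$ in every state. We use it to find stretches of time on which the feedback is weak.

**Definition 3.6 (Segment)** *Let $s$ be a state just after the noise step of a block $I$. Let $\nu$ be the number of further steps needed to complete the last date of $I$. Define the reference quotes by $\hat\lambda_i=\widehat W(s_i(\hat\lambda))$, and set*
$$\widehat D_i=\widehat W(s_i(\hat\lambda-50\delta))-\widehat W(s_i(\hat\lambda+50\delta)),\qquad H_i=\widehat D_i\mathbf 1_{\{\widehat D_i>4\delta\}}.$$
*The segment ends at the first step $\sigma=i\ge0$ for which $i=\nu$, or $H_i>0$, or the computed value of $\sum_{r=0}^{i}\mathbb E_rH_{r+1}$ exceeds $\delta$. Let $N_i$ be the computed value of $\mathbb E_i\hat\lambda_\sigma$.*

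We now construct decreasing upper approximations $U^j$ to $W$. In terminal states each $U^j$ is the same computed number in $[W,W+2\xi]$. Elsewhere $U^0=\widehat W+\delta$, and $U^{j+1}(s)$ is the minimum of $U^j(s)$ and those of the following proposals which apply.

**(a)** At a noise step, take the average of $U^j$ over the $m$ successors.

**(b)** At a price step, take the minimum over $\ell\in\frac{\eta}{4J}\mathbb Z\cap[0,2]$ of
$$\max\{\ell,\ \mathbb EU^j(s_1(\ell))+\xi\}.$$

**(c)** At a noise step, form the segment from each successor $s'$. Put $a=15\delta$ and $\alpha=\eta/(10Ja)$, and apply Proposition 3.5 to
$$\psi(x)=a^{-1}\big(U^j(s'_\sigma(N+ax))-\hat\lambda_\sigma\big).$$
The *segment value* is $N_0+a(u+\alpha)+2\xi$, or $U^j(s')$ if $\sigma=0$. Take its average over the successors.

### 3.2 Error Analysis

**Proposition 3.7** *If $c\le1/(8J)$ and $\xi\le c\exp(-CJ^9)$, then $W\le U^j\le W+\delta/2$ in every state for $j=4\cdot10^5J^3$.*

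After these rounds we replace $c$ by $c(1-1/m)$, take $U^j$ as the new $\widehat W$, and repeat. This gives our main result, which is proved in Section 6.

**Theorem 3.8** *There is an absolute constant $C$ with the following property. In the model of Section 2, for every monotone claim $g$ with values in $[0,1]$ and every $0<\varepsilon<1$, a Monte Carlo algorithm returns $\hat p$ with*
$$\mathbb P(|\hat p-p(g)|\le\varepsilon)\ge 3/4$$
*at a cost of at most*
$$\exp\big(C\log^{33}(2T)\log^2(2/\varepsilon)\big).$$

**Remark 3.9** Taking the median of repeated runs gives any required confidence. Payoffs in $[-K,K]$ are covered by rescaling, with $\varepsilon/(2K)$ in place of $\varepsilon$. Thus $\Phi^\star(Z)$ has quasi-polynomial cost for every topical $\Phi$ that we can evaluate.

## 4 Examples

### 4.1 Marginal values and blocking games

Let $\mathcal B$ be a non-empty family of sets of dates which is closed under taking subsets and does not contain the set of all dates. The writer of an option blocks an adapted random set $B\in\mathcal B$. The holder then exercises once, at a stopping time outside $B$. The dates already blocked can leave the writer in exponentially many inequivalent positions.

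Define the topical functional
$$\Phi(z)=\min_{B\in\mathcal B}\max_{t\notin B}z_t.$$
The following is an adapted form of the bottleneck theorem of [8].

**Corollary 4.1** *For adapted $Z$ in $[0,1]$ we have*
$$\min_B\sup_{\tau\notin B}\mathbb EZ_\tau=\Phi^\star(Z).$$
*If $\mathcal B$ consists of the sets with fewer than $n$ elements, so that $\Phi$ is the $n$-th largest coordinate, then $\Phi^\star(Z)=\Delta V^n$.*

*Proof.* Put $R=Z-M^\star$ and $\theta=\Phi^\star(Z)$. Then $\mathbb EZ_\tau=\mathbb ER_\tau$ for every stopping time.

As $\Phi(R)=\theta$, the adapted set $B^\star=\{t:R_t>\theta\}$ lies in $\mathcal B$. Any $\tau$ outside it has $\mathbb EZ_\tau\le\theta$. Also every $B\in\mathcal B$ omits a date with $R_t\ge\theta$. For adapted $B$ the first such date is a stopping time with $\mathbb EZ_\tau\ge\theta$. This proves the first claim.

For the second, adding that stopping time to an adapted set of $n-1$ dates gives $V^n\ge V^{n-1}+\theta$. Removing from an adapted set of $n$ dates its first date outside $B^\star$ gives the reverse inequality. □

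Hence every blocking game is priced with quasi-polynomially many simulations and tests of membership in $\mathcal B$.

For the marginal value, the stopping times in the dual of [15] are replaced by sorting. If $M$ approximates $M^\star$, then Doob's inequality shows that the $n$-th largest value of $Z-M$ is within $2\|M_T-M_T^\star\|_2$ of $\Delta V^n$ in $L^2$. No term for an approximate exercise policy appears. Unlike the estimate in [15], this one need not be biased high.

### 4.2 Swing options with price impact

Each of a continuum of identical price-taking holders may take an amount $x_t\in[0,1]$ at date $t$. Each pays a penalty of one for every unit taken beyond a total of $n$. If the aggregate exercise is $x$, the payoff per unit is
$$Z_t-\sum_{s\le t}G_{t-s}x_s,\qquad G_0\ge G_1\ge\dots\ge0,\quad G_0>0.$$
For a general kernel the whole exercise history is relevant.

Given quotes $y$ for a right, define $x_t(y)$ recursively as the projection on $[0,1]$ of
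$$G_0^{-1}\Big(Z_t-y_t-\sum_{s<t}G_{t-s}x_s(y)\Big).$$

The total $S(y)=\sum_tx_t(y)$ is continuous and piecewise linear, and we check that it is non-increasing. On a linear piece let $A$ be the set of dates at which the projection is inactive. The gradient of $S$ is $-q$, where $q$ vanishes off $A$ and
$$\sum_{t\in A,\,t\ge s}G_{t-s}q_t=1\qquad(s\in A).$$
The last entry is $1/G_0$. If $s'$ follows $s$ in $A$ and the entries from $s'$ on are non-negative, then
$$G_0q_s\ge1-\sum_{t\ge s'}G_{t-s'}q_t=0.$$

So $g(y)=\mathbf 1_{\{S(y)>n\}}$ is a monotone claim. Take $M$ as in (1) and put $x=x(M)$. Then $M_T\in[0,1]$, with $M_T=1$ if $S(M)>n$ and $M_T=0$ if $S(M)<n$. For any adapted $x'$,
$$\mathbb E\Big(\sum_tx'_t-n\Big)^+\ge\mathbb E\Big[M_T\Big(\sum_tx'_t-n\Big)\Big]=\mathbb E\sum_tM_tx'_t-nM_0,$$
with equality for $x'=x$. By construction $x_t$ maximizes over $[0,1]$ the amount taken times the unit payoff less $M_t$.

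Hence $x$ is an equilibrium, and $p(g)$ is the corresponding shadow price of a right. Theorem 3.8 computes it at a cost which does not depend on the strength or persistence of the impact.

### 4.3 Forward-backward systems

Consider
$$K_{t+1}=F_t(K_t,Y_t,X_{t+1}),\qquad Y_t=f_t(K_t,Y_t)+\mathbb E_tY_{t+1},\qquad Y_T=h(K_T),$$
where $K_0$ is given and $K$ lives in any partially ordered metric space. Suppose that the coefficients are continuous in $(K,Y)$, that $F_t$ is non-decreasing in these variables, and that $f_t$ and $h$ are non-increasing and bounded by one.

Given $y$, run the forward equation with $Y_t=y_t-\sum_{s<t}f_s(K_s,Y_s)$. By induction $K$ and $Y$ are non-decreasing in $y$. Therefore
$$g(y)=h(K_T)+\sum_tf_t(K_t,Y_t)$$
is a continuous monotone claim. Its solutions correspond exactly to those of the system.

The system thus has a unique solution, and $Y_0$ can be computed at quasi-polynomial cost. Neither the dimension of $K$ nor any Lipschitz constant enters the number of simulations. The allowance models of [4], [10] have this kind of feedback, with $K$ the unused part of the cap. Here $K$ may also contain any number of abatement capacities built in response to past prices.

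## 5 The proofs of Theorems 3.1 and 3.2

We use repeatedly that, from any history, a martingale has a continuation of positive probability along which it never decreases. It also has one along which it never increases.

**Lemma 5.1** *If $M$ is upper and $M'$ is lower, then $M_0\ge M'_0$.*

*Proof.* Otherwise there is a path with $M_t<M_t'$ for all $t\le T$. On it,
$$g(M)\le M_T<M'_T\le g(M')\le g(M),$$
which is impossible. □

Define the *field* of $g$ backwards by $w_T=g$ and
$$w_t(y_{<t})=\inf\{\ell:\ \mathbb E_tw_{t+1}(y_{<t},\ell)\le\ell\}.$$

**Lemma 5.2** *The field is non-increasing in $y$, and*
$$\ell>w_t\ \Rightarrow\ \mathbb E_tw_{t+1}(y_{<t},\ell)\le w_t,\qquad \ell<w_t\ \Rightarrow\ \mathbb E_tw_{t+1}(y_{<t},\ell)\ge w_t.\tag{4}$$
*If $g$ is continuous, so is the field, and equality holds for $\ell=w_t$.*

*Proof.* By induction $Q(\ell)=\mathbb E_tw_{t+1}(y_{<t},\ell)$ is bounded and non-increasing in $\ell$ and $y_{<t}$. So $w_t$ is non-increasing. If $\ell>\ell'>w_t$, then $Q(\ell)\le Q(\ell')\le\ell'$, and we let $\ell'\downarrow w_t$. The other implication is symmetric. In the continuous case $w_t$ is the root of the jointly continuous, strictly increasing function $\ell-Q(\ell)$. □

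*Proof of the equality in Theorem 3.1.* Quote $y_t=w_t(y_{<t})+a$ with $a>0$. By (4), $w_t(y_{<t})$ is a supermartingale. Let $M$ be $a$ plus its Doob martingale started at $w_0$. Then $M_t\ge y_t$, so $M_T\ge g(y)\ge g(M)$. Thus there is an upper martingale starting at $w_0+a$, and symmetrically a lower one starting at $w_0-a$. By Lemma 5.1 both prices equal $w_0$.

For continuous $g$, the choice $a=0$ gives a solution. Lemma 5.1, applied from each history, shows that every solution satisfies $M_t=w_t(M_{<t})$. This proves uniqueness. □

Stopping the solution of a continuous claim shows that the claim $w_\sigma$, paid at a stopping time $\sigma$, also has price $w_0$.

**Lemma 5.3** *Let $g,g'$ be monotone claims, $a\ge0$ a constant and $\Gamma\ge0$ a bounded random variable. If $g(y+a)\le g'(y)+a+\Gamma$ for all $y$, then*
$$p(g)\le p(g')+a+\mathbb E\Gamma.$$

*Proof.* If $M$ is upper for $g'$, then $M_t+a+\mathbb E_t\Gamma$ is upper for $g$. □

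*Proof of (1).* Let $M^\varepsilon$ be the solution for the claim (3). Since $g(y+\varepsilon)\le g_\varepsilon(y)\le g(y)$, Lemma 5.3 gives $|M_0^\varepsilon-p(g)|\le\varepsilon$.

There are countably many histories, so along a sequence $\varepsilon\to0$ the $M^\varepsilon$ converge pointwise and boundedly to a martingale $M$. On each path, for $a>0$ and small enough $\varepsilon$ in the sequence,
$$g(M+a)\le g_\varepsilon(M^\varepsilon)\le g(M-a).$$
The middle term is $M_T^\varepsilon$, and (1) follows. □

*Proof of Theorem 3.2.* Let $K=T+1$, and suppose first that $\Phi$ is strictly increasing in its last coordinate. Apply (1) to the binary claim in the statement. We get a martingale $M$ in $[-K,K]$ such that
$$M_T=K\ \text{ if }\ \Phi(Z-M)>0,\qquad M_T=-K\ \text{ if }\ \Phi(Z-M)<0.\tag{5}$$

If $M_0>1$, then along a non-decreasing path $\Phi(Z-M)<0$, contrary to (5). Similarly $M_0\ge0$.

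Suppose that two successors, at a date $t\le T-1$, of the same history carry values $a>b+1$ of $M$. Continue the first so that $M$ never decreases, and the second so that it never increases. By (5), $\Phi(Z-M)$ is non-negative on the first path and non-positive on the second. However the vectors $Z-M$ agree before $t$, and from $t$ onwards the first is strictly smaller, since $1-a<-b$. This contradicts strict monotonicity.

The increments up to date $T-1$ are therefore at most one, and $|M_{T-1}|\le T<K$. Now $\Phi(Z-M)$ is $\mathcal F_{T-1}$-measurable. If it were non-zero, (5) would force $|M_{T-1}|=K$. Hence $\Phi(Z-M)=0$.

For general $\Phi$, apply this to $(1-\theta)\Phi(z)+\theta z_{T-1}$ and take a pointwise limit along a sequence $\theta\downarrow0$.

Reset $M_T=M_{T-1}$, and put $\Phi^\star(Z)=M_0$ and $M^\star=M-M_0$. For $a>0$, the martingale $M+a$ is upper and $M-a$ is lower for the binary claim, so its price is $M_0$. Finally, any martingale null at zero stays above $M^\star$ on one path and below it on another. This gives (2), and hence the uniqueness of $\Phi^\star(Z)$. □

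## 6 Proof of Theorem 3.8

### 6.1 The low accuracy solver

We use one published result, [6, Theorem 2]. Let $z$ be an adapted process in $[0,1]$ over a finite horizon, and define $z^1=z$ and $z_r^{k+1}=z_r^k-\mathbb E_r\min_qz^k_q$. Then
$$0\le\inf_\rho\mathbb Ez_\rho-\sum_{k=1}^K\mathbb E\min_qz_q^k\le\frac1{K+1},\tag{6}$$
where $\rho$ runs over stopping times. Each level of this recursion is $2$-Lipschitz in the supremum norm. Errors of size $\xi$ therefore change the sum by $O(2^K\xi)$.

*Proof of Proposition 3.5.* Put $\beta=\alpha/6$ and $\gamma=\beta^3/400$. We define functions $u^j_i(x_{<i})$ for $i\le\sigma$. They equal $\psi$ at $\sigma$, and $u^0=1$ before $\sigma$.

Fix $i<\sigma$, past quotes $x_{<i}$ and $\ell\in\beta\mathbb Z\cap[-2,2]$. For $i\le r\le\sigma$ let
$$Y_r=u^j_r(x_{<i},\ell,\dots,\ell),\qquad L_r=(\ell-Y_r)\mathbf 1_{\{Y_r<\ell-4\beta\}}.$$
Put $Y'_\sigma=Y_\sigma$, and for $r<\sigma$ put
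$$Y'_r=\min\{Y_r,\ \max(\ell-2\beta,\ \mathbb E_rY_{r+1})\}.$$
Here we add $\xi$ to the computed expectation, so that it errs upwards by at most $2\xi$.

Let $\bar\rho$ be the first $r\ge i$ for which $r=\sigma$, or $L_r>0$, or the computed value of $\sum_{q=i}^r\mathbb E_qL_{q+1}$ exceeds $\beta$. The true sum is within $\beta/2$ of the computed one. Define
$$u_i^{j+1}=\max\Big\{-1,\ \min\Big(u_i^j,\ \min_\ell\ \inf_{i\le\rho\le\bar\rho}\mathbb E_iY'_\rho\Big)\Big\}.$$

The process $Y'_r-\mathbb E_rY'_{\bar\rho}$ lies in $[-7,7]$ and vanishes at $\bar\rho$. So (6) computes the infimum at depth $O(1/\gamma)$. We arrange that this too errs upwards, by at most $\gamma/16$.

Let $w$ be the field of $h$, evaluated along the same quotes, and put $\Xi_r=\mathbb E_r\Xi$. Backward induction gives $|w_r|\le\Xi_r$.

*The case $h\le\psi$.* We show by induction that $u^j\ge w-6\beta$. If this holds for $Y$, then it holds for $Y'$. Indeed either $w_r\le\ell$, or (4) gives $\mathbb E_rY_{r+1}\ge w_r-6\beta$.

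Take a stopping time $\rho\in[i,\bar\rho]$. On $\{r<\rho\}$ we have
$$\mathbb E_rL_\rho\le\mathbb E_r\sum_{q=r}^{\rho-1}\mathbb E_qL_{q+1}\le2\beta.$$
As $Y'\ge\ell-4\beta-L$, it follows that $\mathbb E_rY'_\rho\ge\ell-6\beta$ there.

Let $\tau$ be the first $r\ge i$ with $w_r\le\ell$. On both $\{\tau<\rho\}$ and its complement we then have $\mathbb E_{\tau\wedge\rho}Y'_\rho\ge w_{\tau\wedge\rho}-6\beta$. By (4), $w$ is a submartingale up to $\tau\wedge\rho$. Hence $\mathbb E_iY'_\rho\ge w_i-6\beta$, as required.

*The case $h\ge\psi$.* Let $\phi(x)=x-\beta\sqrt{1+x^2}$. This is increasing and concave, with $\phi''\le-\beta/12$ on $[-2,2]$. Put
$$G_r=\phi(w_r)+\beta\Xi_r+2\beta.$$
Then $G_r\ge w_r+\beta$ and $G_0\le w_0+2\beta$. We claim that for constants $e\ge0$,
$$u^j\le G+e\quad\Longrightarrow\quad u^{j+1}\le G+e-\gamma/16.\tag{7}$$
Since $u^0\le G+2$, this gives $u^j_0\le w_0+2\beta$ after $O(1/\gamma)$ rounds. The total depth is then $O(\gamma^{-2})=O(\alpha^{-6})$.

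Claim (7) is clear at $\sigma$. For $i<\sigma$ put $x=w_i$ and choose $\ell\in[x+\beta,x+2\beta]$. Define
$$\Theta_r=\phi(x)+\phi'(x)(w_r-x)+\beta\Xi_r+2\beta+e.$$
Then $\Theta_r\ge G_r+e\ge Y_r$. The gap between $\phi$ and its tangent is convex, and is at least $\gamma$ at distance $\beta/4$. Therefore
$$\Theta_r-Y_r\ge4\gamma|w_r-x|/\beta\qquad\text{if }|w_r-x|\ge\beta/4.\tag{8}$$
We also have, in all cases,
$$\Theta_r-Y_r\ge(\gamma/\beta)L_r.\tag{9}$$
To see this, suppose $L_r>0$, so that $L_r>4\beta$. If $w_r<x-L_r/4$, use (8). Otherwise $\Theta_r\ge w_r+\beta\ge\ell-\beta-L_r/4$ and $Y_r=\ell-L_r$, so the difference is at least $L_r/2$.

Let $\rho$ be the minimum of $\bar\rho$ and the first $r$ with $|w_r-x|\ge\beta/4$. By (4), $\Theta$ is a supermartingale up to $\rho$. Put
$$\Delta=\Theta_\rho-Y'_\rho,\qquad A=\sum_{q=i}^{\rho-1}\mathbb E_qL_{q+1}.$$

If $|w_\rho-x|\ge\beta/4$, or $L_\rho>0$, or $\rho=\sigma$, then $\Delta\ge\gamma$. This follows from (8), from (9), and from $G_\sigma\ge\psi+\beta$ respectively.

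In the remaining case $A+\mathbb E_\rho L_{\rho+1}\ge\beta/2$. Moreover $\Theta_\rho\ge x+3\beta/4\ge\ell-2\beta+\gamma$. Since $w_\rho<\ell$, (4) and (9) give
$$\mathbb E_\rho Y_{\rho+1}\le\Theta_\rho-(\gamma/\beta)\mathbb E_\rho L_{\rho+1}.$$
Hence $\Delta\ge\min\{\gamma,\ (\gamma/\beta)\mathbb E_\rho L_{\rho+1}-2\xi\}$.

In every case, then, $\Delta+(\gamma/\beta)A\ge\gamma/4$. As $L$ vanishes before $\rho$, (9) gives
$$(\gamma/\beta)\mathbb E_iA\le(\gamma/\beta)\mathbb E_iL_\rho\le\mathbb E_i\Delta.$$
So $\mathbb E_i\Delta\ge\gamma/8$, and $\mathbb E_iY'_\rho\le G_i+e-\gamma/8$. Truncation at $-1$ is harmless because $G_i\ge-1+\beta$. This proves (7). □

### 6.2 Segments

The price $W$ is non-increasing in the recorded values. By Lemma 5.3,
$$W(s)-\|v\|_\infty\le W(s+v)\le W(s)\qquad\text{for }v\ge0.\tag{10}$$

In Definition 3.6, let $D_i$ be the analogue of $\widehat D_i$ with $W$ in place of $\widehat W$. Then $|D_i-\widehat D_i|\le2\delta$, so $D_i\le6\delta+H_i$. If the quotes $\lambda$ are within $50\delta$ of $\hat\lambda$ before step $i$, monotonicity gives
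$$|W(s_i(\lambda))-\hat\lambda_i|\le7\delta+H_i.\tag{11}$$

**Lemma 6.1** *Suppose $W\le U^j\le W+2\delta$, and consider the segment from $s$. Its value is at least $W(s)$.*

*Let $\bar g$ be a continuous monotone claim paid at $\sigma$ with*
$$U^j(s_\sigma(\lambda))\le\bar g(\lambda)\le W(s_\sigma(\lambda))+3\delta.$$
*Then the segment value is at most $p(\bar g)+\eta/(4J)$.*

*Proof.* We may take $\sigma>0$. On $\{i<\sigma\}$ the stopping rule gives
$$\mathbb E_iH_\sigma\le\mathbb E_i\sum_{r=i}^{\sigma-1}\mathbb E_rH_{r+1}\le2\delta.$$

Start the solution $M$ from $s_i(\hat\lambda)$. By (11) and induction, it stays within $7\delta$ of $\hat\lambda$ before $\sigma$, and $|M_\sigma-\hat\lambda_\sigma|\le7\delta+H_\sigma$. Taking expectations, and using $|M_i-\hat\lambda_i|\le\delta$, we get $|N_i-\hat\lambda_i|\le11\delta$.

For $|x_i|\le2$, the quotes $N+ax$ are therefore within $41\delta$ of $\hat\lambda$. Consider $\psi$ and the two claims obtained from it by replacing $U^j(s_\sigma(\cdot))$ with $W(s_\sigma(\cdot))$ and with $\bar g$. By (11), all three are bounded by
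$$\Xi=(10\delta+H_\sigma)/a,$$
and $\mathbb E_i\Xi\le1$ before $\sigma$. So Proposition 3.5 applies.

The process $\mathbb E_i\hat\lambda_\sigma+ax_i$ is a martingale exactly when $x$ is one, and it is within $\xi$ of $N+ax$. By Lemma 5.3, for the two comparison claims $h$ the number $N_0+ap(h)$ is within $2\xi$ of $W(s)$ and of $p(\bar g)$ respectively. The result follows because $2a\alpha+4\xi\le\eta/(4J)$. □

We next show that a segment usually covers its whole block if the price responds little to the offset of that block.

**Lemma 6.2** *For the segment from $s$ in the block $I$,*
$$\mathbb P(\sigma<\nu)\le\frac5\delta\Big(W(s-100\delta\mathbf 1_I)-W(s+100\delta\mathbf 1_I)\Big).$$

*Proof.* Let $M$ and $M^\pm$ be the solutions from $s$ and $s\pm100\delta\mathbf 1_I$. Within $I$, the solution $M^\pm$ records the same values as the quotes $\lambda^\pm=M^\pm\pm100\delta$ do from $s$.

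If $\lambda^-\le\lambda\le\lambda^+$ before a step $i\le\nu$, then monotonicity in the recorded values and in the offsets gives
$$M_i^+\le W(s_i(\lambda))\le M_i^-.\tag{12}$$

Consider the martingale $P=M^--M^+$. Let $\tau$ be the first step with $P_i>\delta$, or $\nu$ if that comes first. We claim that (12) holds for all $i\le\tau$ and each of
$$\lambda=M,\qquad\lambda=\hat\lambda,\qquad\lambda=\hat\lambda\pm50\delta.$$
Suppose it holds at every $r<i$. Then $M_r^\pm$ are within $\delta$ of $M_r$, and $\hat\lambda_r$ is within $2\delta$ of $M_r$. So all four quotes lie between $\lambda_r^-$ and $\lambda_r^+$, and (12) holds at $i$.

Thus $0\le D_i\le P_i$ for $i\le\tau$. If $H_i>0$ then $D_i>2\delta$, and so $H_i\le2D_i$. It follows that $H$ vanishes before $\tau$ and that $H_\tau\le2P_\tau$.

If $\sigma<\nu$, then either $\tau<\nu$ or $\sum_{r<\tau}\mathbb E_rH_{r+1}>\delta/2$. By optional stopping and Markov's inequality, these events have probabilities at most $P_0/\delta$ and $4P_0/\delta$. □

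### 6.3 Halving the error

*Proof of Proposition 3.7.* If $U^j\ge W$, then every proposal is at least $W$. For (a) this holds because $W$ is the average of its successors. For (b) it follows from (4), and for (c) from Lemma 6.1. Hence $W\le U^j\le W+2\delta$ for all $j$.

Call a block *open* if its noise step has been made and its last price step has not. Put
$$v(s)=c\sum_{I\text{ open at }s}\mathbf 1_I,\qquad F(s)=W(s+v(s))+Jc.$$
By (10), $W\le F\le W+Jc$. We prove that for constants $e\in[\eta,2\delta]$,
$$U^j\le F+e\quad\Longrightarrow\quad U^{j+J}\le F+e-\eta/2.\tag{13}$$
Starting from $e=2\delta$, at most $4\delta/\eta=3.2\cdot10^5J^2$ applications give the bound $W+Jc+\eta\le W+\delta/2$.

We give each state a *rank*. Terminal states have rank zero. At a price step the rank is one more than that of the next step. At the noise step of $I$ it is one more than that of the step following the end of $I$.

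After date $t-1$, the next step belongs to the longest block beginning at $t$. The date following that block is divisible by a higher power of two than $t$ is. Hence all ranks are at most $J$.

We show by induction on $k$ that in states of rank $k$,
$$U^{j+k}\le F+e-z_k,\qquad z_k=\eta\Big(1-\frac k{2J}\Big).\tag{14}$$
Since the $U^j$ decrease, this implies (13). In terminal states $U^j\le F$, so (14) holds for $k=0$. Now let $s$ have rank $k+1$, and write $v=v(s)$.

*Price steps.* In (b), take the least grid point $\ell\ge F(s)$. From $s$, this records at least as much as the quote $W(s+v)$ does from $s+v$. So $\mathbb EF(s_1(\ell))\le F(s)$. As $e\ge z_k$, the proposal is at most
$$F(s)+e-z_k+\eta/(4J)+2\xi,$$
which gives (14).

*Noise steps.* Let $I$ be the block. For any integer $i$, let $s^i$ be the state obtained by putting $\zeta_I=i$. Set $f(i)=W(s^i+v)$, so that $W(s+v)=\mathbb Ef(\zeta_I)$. There are two cases.

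Suppose first that $f(0)-f(m)\ge m\eta$. The block $I$ is open at $s^i$, so $F(s^i)=f(i+1)+Jc$. Proposal (a) is then at most
$$\mathbb Ef(\zeta_I+1)+Jc+e=F(s)+e-\frac{f(0)-f(m)}m\le F(s)+e-\eta.$$

Suppose instead that $f(0)-f(m)<m\eta$. Put $f_0(i)=W(s^i)$ and $r=800J$, so that $rc=100\delta$. By (10), $f_0$ is non-increasing with steps of at most $c$, and $0\le f_0-f\le Jc$. Telescoping gives
$$\mathbb E\big[f_0(\zeta_I-r)-f_0(\zeta_I+r)\big]\le\frac{2r}m\big(f_0(-r)-f_0(m+r)\big)\le200\,\delta\Big(\frac\eta c+\frac{J+2r}m\Big).$$
Averaging Lemma 6.2 over $\zeta_I$, we obtain
$$\mathbb P(\sigma<\nu)\le1000\Big(\frac1{10^4J}+\frac{1601}{2\cdot10^7J}\Big)\le\frac1{4J}.\tag{15}$$

Fix a successor $s'$. On the remaining dates, $v(s'_\sigma(\lambda))\ge v$. We use (14) on $\{\sigma=\nu\}$, where the state has rank $k$, and the hypothesis of (13) elsewhere. This gives
$$U^{j+k}(s'_\sigma(\lambda))\le\bar g(\lambda):=W(s'_\sigma(\lambda)+v)+Jc+\Gamma,\qquad\Gamma=e-z_k\mathbf 1_{\{\sigma=\nu\}}\in[0,2\delta].$$
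The variable $\Gamma$ does not depend on $\lambda$, because $\sigma$ is defined by the reference quotes.

The quotes $\lambda+Jc$ record at least as much from $s'$ as the quotes $\lambda$ do from $s'+v$. Lemma 5.3 therefore gives
$$p(\bar g)\le W(s'+v)+Jc+\mathbb E[\Gamma\mid s'].$$
By Lemma 6.1 and (15), proposal (c) is at most
$$F(s)+e-z_k\Big(1-\frac1{4J}\Big)+\frac\eta{4J}\le F(s)+e-z_{k+1}.$$
This completes the induction. □

Attaching independent noise to dyadic intervals is familiar from private counting [7]. Here its role is to supply the two cases above.

### 6.4 Removing the noise and sampling

Begin with $c=1/(8J)$ and $\widehat W=0$, which has error at most $\delta=1$.

Replacing $c$ by $c(1-1/m)$ lowers each future offset by at most $Jc$. By Lemma 5.3 this changes $W$ by at most $\delta/8$. After Proposition 3.7 the error is therefore at most $5\delta/8\le\delta(1-1/m)$, and we can repeat.

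We stop once $Jmc\le\varepsilon$, which takes $O(J^2\log(2J/\varepsilon))$ repetitions. All offsets are then at most $\varepsilon$, so the value computed in the initial state is within $3\varepsilon$ of $p(g)$.

Each repetition has $O(J^3)$ rounds. As $1/\alpha=O(J^3)$, each round has depth $O(J^{18})$. Thus the total depth, and a tolerance which meets all the requirements above, are
$$d=O\big(J^{23}\log(2J/\varepsilon)\big),\qquad\xi=\varepsilon\exp(-CJ^9).$$

It remains to replace the expectations by sample means. We take all parameters rational and round all estimates to rationals, so that only countably many arguments can occur. The recursion then defines functions $f_1,\dots,f_d$ on countable sets.

Apart from operations performed exactly, each $f_k(q)$ is the expectation of a function of a simulated continuation of the history in $q$. That function is bounded by some $B$ and is evaluated in at most $B$ operations, where a call to $g$ or to an earlier $f$ counts as one. Here $B$ is polynomial in $T$ and $1/\xi$.

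Attach $n_0$ independent continuations to every pair $(k,q)$. For the analysis, define $f_k(q)$ recursively as the rounded sample mean if that mean is within $\xi/2$ of its expectation. Otherwise define it as the rounded expectation, and call the pair *bad*. These functions satisfy the recursion everywhere with errors of at most $\xi$, so all the preceding estimates apply to them.

The actual algorithm always uses rounded sample means. It computes them on demand and stores them. It visits at most $(2n_0B)^d$ pairs, and it agrees with the functions just defined unless it visits a bad pair.

Whether a pair is visited does not depend on the samples attached to that pair. Given all the other samples, Hoeffding's inequality bounds the probability that it is bad by $2\exp(-n_0\xi^2/(8B^2))$. Hence a value of $n_0$ polynomial in $B$, $d$ and $1/\xi$ makes the probability of visiting a bad pair at most $1/4$.

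The logarithm of the cost is
$$O\big(d\log(Td/\xi)\big)=O\big(J^{33}\log^2(2/\varepsilon)\big).$$
Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof of Theorem 3.8. □

## References

[1] A. AmaniHamedani, A. Aouad, S. Işık, T. Kesselheim and A. Saberi (2026): Bayesian optimal stopping: invincible prophets and achievable philosophers, *arXiv:2611.26829*.

[2] C. Bender and N. Dokuchaev (2016): A first-order BSPDE for swing option pricing, *Mathematical Finance*, 26, 461–491. (Marginal values of swing options in continuous time, without price impact.)

[3] C. Bender and J. Zhang (2008): Time discretization and Markovian iteration for coupled FBSDEs, *Ann. Appl. Probab.*, 18, 143–177.

[4] R. Carmona, F. Delarue, G.-E. Espinosa and N. Touzi (2013): Singular forward-backward stochastic differential equations and emissions derivatives, *Ann. Appl. Probab.*, 23, 1086–1128.

[5] S. Cetin, Y. Chen and D.A. Goldberg (2025): Online stochastic packing and combinatorial allocation with general correlations, *arXiv:2508.13458*.

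[6] Y. Chen and D.A. Goldberg (2018): Beating the curse of dimensionality in options pricing and optimal stopping, *arXiv:1807.02227*. Later titled Polynomial time algorithm for optimal stopping with fixed accuracy.

[7] C. Dwork, M. Naor, T. Pitassi and G.N. Rothblum (2010): Differential privacy under continual observation, *Proc. 42nd STOC*, 715–724.

[8] J. Edmonds and D.R. Fulkerson (1970): Bottleneck extrema, *J. Combin. Theory*, 8, 299–306.

[9] M.B. Haugh and L. Kogan (2004): Pricing American options: a duality approach, *Oper. Res.*, 52, 258–270.

[10] J. Hinz and A. Novikov (2010): On fair pricing of emission-related derivatives, *Bernoulli*, 16, 1240–1261.

[11] M. Hutzenthaler, A. Jentzen, T. Kruse, T.A. Nguyen and P. von Wurstemberger (2020): Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations, *Proc. R. Soc. A*, 476, 20190630.

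[12] C. Kühn, A.E. Kyprianou and K. van Schaik (2007): Pricing Israeli options: a pathwise approach, *Stochastics*, 79, 117–137.

[13] J. Ma, Z. Wu, D. Zhang and J. Zhang (2015): On well-posedness of forward-backward SDEs: a unified approach, *Ann. Appl. Probab.*, 25, 2168–2214.

[14] D.A. Martin (1998): The determinacy of Blackwell games, *J. Symbolic Logic*, 63, 1565–1581.

[15] N. Meinshausen and B.M. Hambly (2002): Monte Carlo methods for the valuation of multiple exercise options, Research Report 111, ETH Zürich; *Mathematical Finance*, 14 (2004), 557–583.

[16] L.C.G. Rogers (2002): Monte Carlo valuation of American options, *Mathematical Finance*, 12, 271–286.

[17] J. Schoenmakers (2012): A pure martingale dual for multiple stopping, *Fin. Stoch.*, 16, 319–334.

[18] J. Zhang and P. Jaillet (2025): Efficient online mirror descent stochastic approximation for multi-stage stochastic programming, *arXiv:2506.15392*.
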